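# Incompressible Lattice Sets under Asymmetrically-Relaxed Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Feige asked whether finite subsets of $\mathbb Z^2$ can be mapped bijectively onto square grids of the same size with a bounded Lipschitz constant. The answer is no, but the known counterexamples depend on exact matching and disappear once the grid may be a constant factor too large. We study the *asymmetrically-relaxed* problem, in which $n$ points of $\mathbb Z^d$ need only be injected into a cubic grid of $(1+\beta)n$ points. We show that the answer remains negative for every $d\ge2$ and every constant $\beta$. For a fixed Lipschitz constant $L$, the slack $1+\beta$ must be at least $\exp\big(c_{d,L}(\log n/\log\log n)^{1/(d+1)}\big)$, while slack $O(n^{O(L^{-d})})$ suffices once $L$ exceeds a dimensional constant. We also construct bounded densities that no Lipschitz encoder can align with a given bounded density, for any $\beta$.

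## 1 Introduction

Layout algorithms often work in two steps. They place objects on a lattice so that related objects are close, and then they remove the empty space. On a line, the second step increases no distance. Motivated by two-dimensional bandwidth, Feige asked in the 1990s whether it is also harmless in the plane: does every set of $m^2$ lattice points have an $O(1)$-Lipschitz bijection onto the $m\times m$ grid?

Dymond, Kaluža and Kopecká (2018) showed that it does not. Their sets, however, are discretizations of positive continuous densities on a cube. They already fill a fixed fraction of that cube, and the difficulty lies in making them exactly uniform. This leaves open whether empty space can be removed up to a constant factor:

> *Are there constants $L$ and $\beta$, depending only on $d$, such that every $n$-point subset of $\mathbb Z^d$ has an $L$-Lipschitz injection into a cubic grid with at most $(1+\beta)n$ points?*

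We obtain this form of Feige's question from an idea of Wu, Winston, Kaushik and Lipton (2019). In domain adaptation, they replaced exact matching of two distributions by a one-sided bound $1+\beta$ on their density ratio. They then combined this bound with Lipschitz continuity along connected chains to restrict what an encoder can do.

In this paper, we answer the question negatively. A one-sided density bound forces the preimage of a short path to have small connected components. For a carpet with small holes, this carries the density bound from the unit scale to every larger scale, even though the carpet is very sparse. Our results are as follows.

- We prove a rigidity theorem for Lipschitz maps of bounded load on carpets (Theorem 4.3).
- We deduce that a bounded Lipschitz constant requires slack larger than every power of $\log n$. This holds for connected sets and arbitrary convex containers (Corollary 4.4).
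- We show that relaxed alignment of bounded densities can be infeasible for all Lipschitz encoders and all $\beta$ (Corollary 4.5).
- We show that slack $O(n^\varepsilon)$ is achievable with a Lipschitz constant depending only on $\varepsilon$ and $d$ (Theorem 5.1).

## 2 Preliminaries

We fix $d\ge2$. The letters $c,C$ denote positive constants that depend only on $d$ and may change between occurrences. Numbered constants do not change. Distances are Euclidean unless marked otherwise, $B(y,r)$ is an open ball, and $[m]=\{1,\dots,m\}$. All proofs are in Appendix A.

**Relaxed alignment.** For a distribution $p$ and a map $\phi$, let $p^\phi$ be the pushforward of $p$. Following Wu et al. (2019), we say that $\phi$ aligns $p$ with $q$ with slack $1+\beta$ if
$$p^\phi\le(1+\beta)\,q. \tag{1}$$
Suppose $p$ is uniform on an $n$-point set $S$, $q$ is uniform on $[m]^d$, and $1+\beta=m^d/n$. Then (1) says exactly that $\phi$ injects $S$ into $[m]^d$. Feige's question is the case $\beta=0$.

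**Extension and degree.** By Kirszbraun's theorem, a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant. We also use the Brouwer degree $\deg(f,U,y)$, defined for bounded open $U$, continuous $f$ on $\overline U$, and $y\notin f(\partial U)$ (Deimling, 1985). It is additive, homotopy invariant and locally constant in $y$, and it vanishes for $y\notin f(\overline U)$. An invertible affine change of target coordinates changes at most its sign.

## 3 A Motivating Scenario

A simple observation, also made by Dymond (2020), shows how much the relaxation gives.

**Proposition 3.1.** *If every coordinate takes at most $m$ values on $S\subset\mathbb Z^d$, then $S$ has a 1-Lipschitz injection into $[m]^d$.*

The known counterexamples to Feige's question therefore need only constant slack. Product sets $A^d$ need none, however sparse they are. The proposition also shows that the following quantity is at most $n^{d-1}$.

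**Definition 3.2 (required slack).** For $L\ge1$, let $X_d(n,L)$ be the least value of $1+\beta$ such that every $n$-point subset of $\mathbb Z^d$ has an $L$-Lipschitz injection into a grid $[m]^d$ with $m^d\le(1+\beta)n$.

To show that $X_d(n,L)$ is unbounded in $n$, we must handle three difficulties. (i) The examples must be very sparse, so counting points says little about the map at large scales. (ii) The map may fold the set many times. (iii) Even without folding, it may shrink the empty regions and crumple the set around them. The next section treats all three by one induction over scales.

## 4 Bounding the Slack from Below

### 4.1 A general bound

Our examples are Sierpiński carpets in a large base.

**Construction 4.1.** Let $b\ge3$ be odd, let $k\ge1$, and put $\mathcal C_k=\{[0,b^k]^d\}$. For $j=k,\dots,1$, cut each cube of $\mathcal C_j$ into $b^d$ closed cubes of side $b^{j-1}$. The central one is its *hole*, and the others belong to $\mathcal C_{j-1}$. Members of $\mathcal C_j$ are *cells of level $j$*. Let $E_{b,k}$ be the union of the cells of level 0, and let $S_{b,k}\subset\mathbb Z^d$ be the set of their lowest corners. Then
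$$|S_{b,k}|=\operatorname{vol}(E_{b,k})=(b^d-1)^k\le b^{dk}e^{-k/b^d}. \tag{2}$$

For $f:[0,b^k]^d\to\mathbb R^d$, define the *load at level $j$* by
$$m_j=\max_{y\in\mathbb R^d}\#\{Q\in\mathcal C_j:\ f(Q)\cap B(y,b^j)\ne\emptyset\}.$$

**Assumption 4.2 (density bound at the unit scale).** The map $f$ is 1-Lipschitz and $m_0\le N$, where $N\ge2$.

**Theorem 4.3.** *There is $A=A(d)\ge1$ with the following property. Suppose that Assumption 4.2 holds, $b\ge N^A$, and $k\le b^{d+1}/N^A$. Then for $1\le j\le k$:*

1. *the image of every cell of level $j$ contains a ball of radius $cb^j/N$;*
2. *$m_j\le CN^{d+1}$.*

The radius has the optimal order, as the map that divides one coordinate by a constant multiple of $N$ shows.

The theorem is useful because of a gap between two exponents. By (2), the carpet becomes sparse after about $b^d$ levels, but it stays incompressible for about $b^{d+1}$ levels. The gap comes from the cost of avoiding the images of holes. For bounded load, a randomly translated path meets them in about a $b^{1-d}$ fraction of its pieces. Each detour has slope about $1/b$, and hence relative cost about $b^{-2}$.

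We can therefore find short paths whose preimages lie in the carpet. By the density bound, these preimages have small connected components. A degree argument shows that not every point can leave the image of a cell along such a path, which gives part 1. Counting overlaps of the resulting balls gives part 2, which allows the induction to continue.

### 4.2 Examples that cannot be aligned

The first consequence answers the question of the introduction.

**Corollary 4.4.** *There are $C$ and $n_0$, depending only on $d$, such that the following holds for $n\ge n_0$ and $2\le L\le(\log n)^{1/C}$. There is a connected $n$-point set $S\subset\mathbb Z^d$ such that every injection $\pi:S\to\mathbb Z^d$ sending lattice neighbors to points at distance at most $L$ satisfies*
$$\frac{\operatorname{vol}(\operatorname{conv}\pi(S))}{n}\ \ge\ \exp\left(L^{-C}\Big(\frac{\log n}{\log\log n}\Big)^{1/(d+1)}\right).$$
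*In particular, the right-hand side is a lower bound for $X_d(n,L)$.*

Thus connected subgraphs of the square grid cannot always be redrawn with both bounded edge length and linear area.

The second consequence concerns (1) directly. In dimension one, any bounded density is sent to the uniform density by its distribution function, which is Lipschitz. In higher dimensions, even relaxed alignment can be impossible.

**Corollary 4.5.** *For every bounded probability density $q$ on $\mathbb R^d$, there is a set $E$ of volume 1 whose uniform distribution $p$ violates (1) for every Lipschitz $\phi:\mathbb R^d\to\mathbb R^d$ and every $\beta<\infty$.*

## 5 Relaxed Alignment by Random Folding

Larger slack does help. We wrap the set around a torus, shifting distant parts independently, and then separate colliding points locally.

**Theorem 5.1.** *For $L\ge C$ and $n\ge2$, we have $X_d(n,L)\le Cn^{C/L^d}$.*

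Hence slack $O(n^\varepsilon)$ is achievable with $L=O(\varepsilon^{-1/d})$ for $0<\varepsilon\le1$. In contrast, fix $0<\theta<1/(d+1)$. For any slack between a large constant and $\exp((\log n)^\theta)$, Corollary 4.4 and Theorem 5.1 place the optimal worst-case Lipschitz constant between two positive powers of $\log n$.

## 6 Related Work

The closest result is that of Dymond, Kaluža and Kopecká (2018), which builds on Burago and Kleiner (1998) and McMullen (1998). Dymond (2020) proved polylogarithmic upper bounds for random sets. These works concern bijections. We have not seen the relaxed question stated in print, and we know no earlier unbounded lower bound for it. Gáspár (2026) solved Laczkovich's problem by showing that every set of positive measure maps *onto* a cube by a Lipschitz map. Corollary 4.5 shows that the corresponding packing statement, for sets of finite measure, is false.

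In graph layout, Aleliunas and Rosenberg (1982) embedded rectangular grids in square grids with bounded edge length and bounded slack. Blum (1985) proved a trade-off between area and edge length in a regime of polynomially long edges.

Several ideas in our proofs come from earlier work. Bishop (2007) constructed a planar carpet of zero area whose quasiconformal images contain rectifiable curves. The choice of small holes, and the observation that avoiding them costs less length than they remove area, are his. Our maps need not be injective and have no assumed distortion bound, so the necessary control has to be derived along the way. Lemma A.2 uses the classical nerve construction, and is related to the stable-value arguments of Bonk and Kleiner (2002) and the degree arguments of Dymond et al. (2018). Theorem 5.1 follows the standard scheme of random placement and local spreading (Vempala, 1998; Feige, 2000).

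## 7 Conclusions

Feige's question has a negative answer even when exact matching is replaced by an arbitrary constant bound on the density ratio. The obstruction is an explicit carpet, on which a density bound at one scale propagates to all scales. We have not determined the growth of $X_d(n,L)$ for fixed $L$. Our bounds leave open whether it is polynomial or subpolynomial in $n$.

## References

- R. Aleliunas and A. Rosenberg. On embedding rectangular grids in square grids. *IEEE Trans. Computers*, 1982.
- C. Bishop. An $A_1$ weight not comparable with any quasiconformal Jacobian. *Contemp. Math.* 432, 2007.
- N. Blum. An area–maximum edge length trade-off for VLSI layout. *Information and Control*, 1985.
- M. Bonk and B. Kleiner. Rigidity for quasi-Möbius group actions. *J. Differential Geom.*, 2002.
- D. Burago and B. Kleiner. Separated nets in Euclidean space and Jacobians of biLipschitz maps. *GAFA*, 1998.
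- K. Deimling. *Nonlinear Functional Analysis*. Springer, 1985.
- M. Dymond. Lipschitz constant $\log n$ almost surely suffices for mapping $n$ grid points onto a cube. arXiv:2010.15073, 2020.
- M. Dymond, V. Kaluža and E. Kopecká. Mapping $n$ grid points onto a square forces an arbitrarily large Lipschitz constant. *GAFA*, 2018.
- U. Feige. Approximating the bandwidth via volume respecting embeddings. *JCSS*, 2000.
- A. Gáspár. Solution of Laczkovich's Lipschitz mapping problem. arXiv:2610.38834, 2026.
- C. McMullen. Lipschitz maps and nets in Euclidean space. *GAFA*, 1998.
- S. Vempala. Random projection: a new approach to VLSI layout. *FOCS*, 1998.
- Y. Wu, E. Winston, D. Kaushik and Z. Lipton. Domain adaptation with asymmetrically-relaxed distribution alignment. *ICML*, 2019.

## A Proofs

**Proof of Proposition 3.1.** Replace each coordinate by its rank among the values that coordinate takes on $S$. This is injective and increases no coordinate difference. ∎

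Theorem 4.3 needs two lemmas. The first constructs short paths around obstacles.

**Lemma A.1.** *There are $C_0,C_1$ with the following property. Let $M\ge1$, $b\ge C_0M$ and $1\le j\le b^{d+1}/M^4$. Let $Y_1,\dots,Y_j\subset\mathbb R^d$ be such that every ball of radius $b^i$ contains at most $M$ points of $Y_i$. Call a point* safe *if its distance from $Y_i$ is at least $d\,b^{i-1}$ for every $i$.*

*Put $t=C_0Mb^{j-1}$ and let $t\le h\le b^j$. Whenever $|y-y'|\le h$, there is a polygonal path of safe points, of length at most $C_1h$, that meets both $B(y,t)$ and $B(y',t)$.*

*Proof.* Put $\kappa=d+3$. We construct paths $\Gamma_j,\dots,\Gamma_1$ such that
$$\operatorname{dist}(\Gamma_i,Y_i)\ge\kappa b^{i-1}, \tag{3}$$
and such that passing from $\Gamma_{i+1}$ to $\Gamma_i$ moves each point by at most $2b^i$. The total movement after $\Gamma_i$ is then at most $3b^{i-1}$, so $\Gamma_1$ is safe.

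*The first path.* Take a segment of length $h$ containing $y$ and $y'$, and translate it by a uniform vector in $B(0,t/2)$. At most $CM$ points of $Y_j$ can violate (3). For each of them, the offending translations lie in a cylinder of radius $\kappa b^{j-1}$. So (3) fails with probability at most $CM(b^{j-1}/t)^{d-1}$, which is less than 1 for large $C_0$. Let $\Gamma_j$ be a successful translate. Since $3b^{j-1}<t/2$, the final path will meet both required balls.

*Subdivision and translation.* Let $i<j$ and put
$$\eta=C_*M^{1/(d-1)}/b,$$
where $C_*\ge\kappa$ is chosen below. Taking $C_0\ge4C_*$ ensures $\eta\le1/4$. Cut every edge of $\Gamma_{i+1}$ into equal *pieces* of length between $b^i$ and $2b^i$. Translate the whole path by a uniform vector in $B(0,b^i)$.

Call a translated piece *threatened* if it is within $2\eta b^i$ of $Y_i$. Only $CM$ points can threaten a given piece, and each does so with probability at most $C\eta^{d-1}$. Hence
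$$\Pr(\text{a given piece is threatened})\le CM\eta^{d-1}. \tag{4}$$

*Detours.* For any fixed translation, we move the endpoints of threatened pieces by at most $\eta b^i$ and keep all other vertices fixed. Unthreatened pieces then satisfy (3), because $\eta b^i\ge\kappa b^{i-1}$.

For a threatened piece, let the endpoint displacements $\xi,\xi'$ be independent and uniform in $B(0,\eta b^i)$. Fix a point of $Y_i$. For each value of $\xi'-\xi$, the values of $\xi$ for which this point violates (3) lie in a cylinder of radius $\kappa b^{i-1}$. Integrating over $\xi'-\xi$ and summing over the $CM$ relevant points bounds the failure probability by
$$CM(\eta b)^{1-d}=C\,C_*^{1-d}.$$
Choose $C_*$ to make this at most $1/9$.

Call $\xi$ *good* for the piece if at least $2/3$ of the choices of $\xi'$ give (3) on it. By Markov's inequality, at least $2/3$ of all $\xi$ are good. Along a maximal run of consecutive threatened pieces, start with a good displacement. Choose each following displacement so that it gives (3) on the current piece and is good for the next piece, if there is one. Two sets of measure at least $2/3$ intersect, so this is possible.

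This defines $\Gamma_i$. Its edges have length at least $b^i/2$, so the next subdivision is possible.

*Length.* The step from $\Gamma_j$ to $\Gamma_{j-1}$ at most doubles the length. Now let $i<j-1$. For a piece with vector $e$,
$$|e+\xi'-\xi|\le|e|+\Big\langle\frac e{|e|},\xi'-\xi\Big\rangle+\frac{|\xi'-\xi|^2}{2|e|}.$$
The linear terms telescope along each edge of $\Gamma_{i+1}$. Let $T$ count the threatened pieces, and let $T'$ count those that are first or last in their edge. The length increases by at most
$$Cb^i(\eta^2T+\eta T').$$
There are at most $\operatorname{len}(\Gamma_{i+1})/b^i$ pieces. Each edge has at least $b/3$ of them, so at most a fraction $6/b$ are first or last. By (4) and $\eta\ge1/b$, some translation gives a relative increase of at most
$$CM\eta^{d-1}(\eta^2+\eta/b)\le CM\eta^{d+1}\le CM^4/b^{d+1}.$$
Using such a translation at every step gives
$$\operatorname{len}(\Gamma_1)\le2h\exp(CjM^4/b^{d+1})\le C_1h.\qquad∎$$

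The second lemma says that routes out of the image of a cube cannot all have small preimages.

**Lemma A.2.** *Let $Q$ be a closed cube of side $r$, let $f:Q\to\mathbb R^d$ be continuous, and let $\mathcal T$ be a locally finite triangulation of $\mathbb R^d$. For each vertex $v$, let $O_v$ be a connected open set that contains all closed simplices at $v$ and some point outside $f(Q)$. For a simplex $\tau$, put*
$$V_\tau=f^{-1}\Big(\bigcup_{v\text{ vertex of }\tau}O_v\Big).$$
*Then some $V_\tau$ has a connected component of diameter at least $r/8$.*

*Proof.* Suppose not. Each $V_\tau$ has countably many components, all relatively open in $Q$. Choose a base point in each component. For $x\in V_\tau$, let $a_\tau(x)$ be the base point of the component containing $x$.

The vertices of the barycentric subdivision $\mathcal T'$ correspond to the simplices $\tau$ of $\mathcal T$. Let $\theta_\tau$ be their piecewise affine hat functions. The closed support of $\theta_\tau$ lies in $O_v$ for every vertex $v$ of $\tau$. Hence
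$$g(x)=\sum_\tau\theta_\tau(f(x))\,a_\tau(x)$$
is well defined and continuous on $Q$, and $|g(x)-x|<r/8$.

Choose $z$ within $r/8$ of the center of $Q$ and outside the countably many proper affine subspaces spanned by base points. The linear homotopy to the identity gives $\deg(g,\operatorname{int}Q,z)=1$.

A $d$-simplex $\sigma$ of $\mathcal T'$ corresponds to a flag $\{v\}=\tau_0\subset\dots\subset\tau_d$. Let $U$ be a component of $V_{\tau_0}$. Since $V_{\tau_0}\subset V_{\tau_i}$, every $a_{\tau_i}$ is constant on $U$. Therefore, on
$$W=U\cap f^{-1}(\operatorname{int}\sigma),$$
we have $g=\Lambda\circ f$ for an affine map $\Lambda$. As $\sigma$ and $U$ vary, these sets $W$ are disjoint and relatively open.

By the choice of $z$, every point of $g^{-1}(z)$ lies in such a set $W$ with $\Lambda$ invertible. The point is within $r/4$ of the center of $Q$, so $\overline U\subset\operatorname{int}Q$. Finitely many of these sets cover the compact set $g^{-1}(z)$. For each of them, $y=\Lambda^{-1}z$ lies in $\operatorname{int}\sigma$, and excision gives
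$$\deg(g,W,z)=\pm\deg(f,W,y)=\pm\deg(f,U,y).$$
Now $f(\partial U)$ misses the connected set $O_v$, so $\deg(f,U,\cdot)$ is constant on $O_v$. It is zero, because $O_v$ contains a point outside $f(Q)$. Additivity gives $\deg(g,\operatorname{int}Q,z)=0$, a contradiction. ∎

**Proof of Theorem 4.3.** By covering with smaller balls, a ball of radius $\rho\ge b^i$ meets the images of at most
$$Cm_i(\rho/b^i)^d \tag{5}$$
cells of level $i$. If the image of a level-$j$ cell meets $B(y,b^j)$, then the images of its $b^d-1$ children lie in $B(y,(1+\sqrt d)b^j)$. So (5) gives
$$m_j\le C_2m_{j-1} \tag{6}$$
for some $C_2\ge1$.

We choose a small $c_1$, then a large $C_3\ge1$, and finally $A$. We prove by induction that $m_j\le C_3N^{d+1}$, obtaining part 1 along the way. The bound holds at level 0. Suppose it holds below level $j$, and put
$$M=C_2C_3N^{d+1},\qquad t=C_0Mb^{j-1},\qquad h=c_1b^j/N.$$
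By (6), $m_i\le M$ for all $i\le j$. Let $Y_i$ be the set of images of the centers of the level-$i$ cells. Since $N\ge2$, a sufficiently large $A$ ensures the hypotheses of Lemma A.1 and also $t\le h/2$.

The image of the hole of a level-$i$ cell lies within $\frac{\sqrt d}2b^{i-1}$ of $Y_i$. Since $d-\sqrt d/2>1$, we obtain:

> $(*)$ If $Q\in\mathcal C_j$, $x\in Q$, and $f(x)$ is within distance 1 of a safe point, then $x$ lies in a level-0 cell contained in $Q$.

*Part 1.* Suppose that $Q\in\mathcal C_j$ and $f(Q)$ contains no ball of radius $h$. Triangulate $\mathbb R^d$ by simplices of diameter less than $t$. For each vertex $v$, choose $y_v\in B(v,h)\setminus f(Q)$, and let $\Gamma_v$ be the path given by Lemma A.1 for $v$ and $y_v$. The sets
$$O_v=B(v,t)\ \cup\ \{y:\operatorname{dist}(y,\Gamma_v)<1\}\ \cup\ B(y_v,t)$$
satisfy the hypotheses of Lemma A.2 for $f|_Q$.

By (5), the preimage in $Q$ of the two balls is covered by the hole of $Q$ and at most $CM^{d+1}$ cells of level $j-1$. The neighborhood of $\Gamma_v$ is covered by $Ch$ unit balls, since $h\ge1$. By $(*)$ and Assumption 4.2, its preimage in $Q$ is covered by $CNh$ cells of level 0.

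A simplex has at most $d+1$ vertices. Thus each $V_\tau$ is covered by finitely many closed cubes whose diameters sum to at most
$$C\big(M^{d+1}b^{j-1}+Nh\big)=Cb^j\big(M^{d+1}/b+c_1\big). \tag{7}$$
This sum bounds the diameter of every connected subset of $V_\tau$. The constant $C$ in (7) does not depend on $c_1$, $C_3$ or $A$. Choose $c_1<1$ with $Cc_1<1/16$, and take $A$ large enough that $CM^{d+1}/b<1/16$. Then (7) contradicts Lemma A.2.

*Part 2.* Suppose that the images of $m$ cells of level $j$ meet $B(y,b^j)$. By part 1, each image contains a ball of radius $h$, and all these balls lie in $B(y,(1+\sqrt d)b^j)$. By comparing volumes, some point lies in at least $cm(h/b^j)^d$ of the concentric balls of radius $h/2$.

Lemma A.1 provides a safe point within $t\le h/2$ of that point. It lies in the images of at least $cm(c_1/N)^d$ cells of level $j$. By $(*)$, it lies in the images of at least as many cells of level 0. Therefore
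$$cm(c_1/N)^d\le N.$$
This gives $m\le C_3N^{d+1}$, with $C_3$ depending only on $d$ and $c_1$. The induction is complete. ∎

**Proof of Corollary 4.4.** We first show that any $x,x'\in S_{b,k}$ are joined within $S_{b,k}$ by a lattice path of length at most $3|x-x'|_1$.

A point of $\{0,\dots,b^k-1\}^d$ is omitted from $S_{b,k}$ exactly when, at some position, all its coordinates have the middle base-$b$ digit. Each hole thus corresponds to a discrete cube of omitted points. The layer at $\ell_\infty$-distance 1 from this cube lies in $S_{b,k}$. Indeed, each of its points belongs to a neighboring cell and has a coordinate whose lower digits are all $0$ or all $b-1$.

Two points of this layer on equal or adjacent faces are joined within it by a shortest lattice path. For points on opposite faces, passing through a third face at most triples the length. Take a shortest lattice path from $x$ to $x'$ and replace each passage through a hole in this way. This proves the claim.

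Now let $N=C_4L^d$ for a large $C_4$, and put $\lambda=(\log n/\log\log n)^{1/(d+1)}$. Choose an odd $b\in[N^A\lambda,3N^A\lambda]$ and set
$$k=\lfloor\log n/\log(b^d-1)\rfloor.$$
For large $n$ and $L\le\log n$, we have $c\lambda^{d+1}\le k\le2(d+1)\lambda^{d+1}$. In particular, $k\le b^{d+1}/N^A$. Also $n/b^d\le|S_{b,k}|\le n$. Obtain a connected $n$-point set $S$ by adding consecutive points on the negative first axis.

Let $\pi$ be as in the statement. By the claim, it is $L'$-Lipschitz on $S_{b,k}$, where $L'=3\sqrt d\,L$. Extend the restriction of $\pi/L'$ to $S_{b,k}$ by Kirszbraun's theorem, and compose with the nearest-point projection onto $\operatorname{conv}\pi(S)/L'$. Call the resulting 1-Lipschitz map $f$.

If the image of a level-0 cell meets $B(y,1)$, then $\pi$ sends its lowest corner into $B(L'y,(1+\sqrt d)L')$. Injectivity gives $m_0\le CL^d\le N$. Part 1 of Theorem 4.3 at level $k$, together with (2), now yields
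$$\operatorname{vol}(\operatorname{conv}\pi(S))\ \ge\ c\,\frac{b^{dk}}{N^d}\ \ge\ \frac{cn}{(Nb)^d}\,e^{k/b^d}\ \ge\ \frac{cn}{(Nb)^d}\exp\big(2\lambda L^{-C_5}\big)$$
for some $C_5\ge1$. If $L\le(\log n)^{1/(4(d+1)C_5)}$, then $\lambda L^{-C_5}$ is at least a fixed positive power of $\log n$, whereas $\log(Nb)=O(\log\log n)$. For large $n$, the right-hand side is therefore at least $n\exp(\lambda L^{-C_5})$. ∎

**Proof of Corollary 4.5.** For each $i\ge1$, take $N=i+1$, a large odd $b\ge N^A$, and $k=\lfloor b^{d+1}/N^A\rfloor$. Choose $s_i$ so that $s_iE_{b,k}$ has volume $2^{-i}$, and put $\rho_i=s_ib^{k-1}$. By (2),
$$\rho_i^d\ge2^{-i}b^{-d}e^{k/b^d},$$
which tends to infinity with $b$. Choose $b$ so large that $q(\{|y|\ge\rho_i\})\le4^{-i}$ and the bound in part 2 of Theorem 4.3 is at most $(b^d-1)/2$. Let $E$ be the union over $i$ of disjoint translates $w_i+s_iE_{b,k}$.

Suppose that an $L$-Lipschitz map $\phi$ satisfies (1), where $L\ge1$. On the cube of the $i$th carpet, define
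$$f(x)=\frac{\phi(w_i+s_ix)}{Ls_i}.$$
Each level-0 cell corresponds to $p$-mass $s_i^d$. If its image meets a given unit ball, then that image lies in the concentric ball of radius $1+\sqrt d$. So (1) gives
$$m_0\le C(1+\beta)\|q\|_\infty L^d,$$
which is at most $N$ for all large $i$.

By Theorem 4.3, at most half of the $b^d-1$ cells of level $k-1$ have images under $f$ that meet $B(0,b^{k-1})$. The other cells correspond to mass sent by $\phi$ outside $B(0,\rho_i)$. Hence
$$2^{-i-1}\le p^\phi(\{|y|\ge\rho_i\})\le(1+\beta)4^{-i},$$
which fails for large $i$. ∎

**Proof of Theorem 5.1.** Let $S\subset\mathbb Z^d$ have $n$ points, and let $2\le s\le n$ be an integer. Let $m$ be the least integer with $m^d>(en/s)^{s/(s-1)}$. Partition $\mathbb R^d$ into blocks $P_a=m(a+[0,1)^d)$, for $a\in\mathbb Z^d$. Take independent vectors $U_a$, uniform in $[0,m)^d$, and define
$$G(x)=(3^d+1)x+\sum_a\Big(1-\frac{\operatorname{dist}_\infty(x,P_a)}m\Big)_+U_a.$$
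Each summand is 1-Lipschitz in $\ell_\infty$, and at most $3^d$ summands are nonzero on any block. Therefore
$$|x-x'|_\infty\le|G(x)-G(x')|_\infty\le C|x-x'|_\infty.$$
Let $\gamma(x)=\lfloor G(x)\rfloor\bmod m$, taken coordinatewise. The map $\lfloor G\rfloor$ is injective on $\mathbb Z^d$, and $G(P_a)$ has diameter at most $Cm$. So each block contributes at most $C$ points to any fiber of $\gamma$.

Consider $s$ points in distinct blocks whose indices are congruent modulo 2. Condition on the vectors of all other blocks. For each of these points, $G(x)$ is a constant plus the vector of its own block. Their values under $\gamma$ are thus independent and uniform. The probability that some such $s$-tuple in $S$ lies in a single fiber is at most
$$\binom ns m^{-d(s-1)}\le(en/s)^s\,m^{-d(s-1)}<1.$$
There are $2^d$ parity classes, so for some outcome every fiber contains at most $Cs$ points of $S$.

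List the residues modulo $m$ in the order $0,-1,1,-2,2,\dots$, which places cyclic neighbors at distance at most 2. Do this in every coordinate. Replace each site by a cube of side $\lceil(Cs)^{1/d}\rceil$, and place the points of its fiber at distinct positions in that cube. This gives a $Cs^{1/d}$-Lipschitz injection into a cubic grid with at most
$$Csm^d\le Cn^{1+1/(s-1)}$$
points. Take $s=\min\{n,\lfloor cL^d\rfloor\}$, and use $n^{1/(n-1)}\le2$ when $s=n$. ∎
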